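# Convexlike Functions, Twin Points and the Ky Fan Minimax Inequality

Claude

*Autonomous unpublished manuscript*

The Ky Fan minimax inequality fails when convexity is weakened to convexlikeness. The known remedies add a concavity hypothesis or postulate a continuous substitute for convex combinations. We consider functions on a compact space that are upper semicontinuous in the first variable and continuous and convexlike in the second. We prove that the inequality can then fail only because of *twins*, that is, points which are indistinguishable in the second variable, and that concavity is needed only along classes of twins. The proof rests on a fixed point theorem for point-separating families of continuous functions with an ordinal two-point property, which we call Slater convexity. For point-separating families of continuous functions on a compact space, this property is equivalent to the Ky Fan inequality with strictly feasible moving constraints. As an application, a game with finitely many players, compact Hausdorff strategy spaces and continuous concavelike payoffs has a pure Nash equilibrium, provided that strategies which are payoff-equivalent for their owner are so for all players.

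*Keywords:* Ky Fan's minimax inequality, convexlike functions, inf-diagonal convexity, fixed points, Nash equilibrium.

*2020 Mathematics Subject Classification:* 49J35, 54H25, 26B25, 91A10

## 1. Convexlike functions, Ky Fan minimax

Let $X$ be a nonempty set and $f:X\times X\to\mathbb R$. We are concerned with the inequality

$$\inf_{x\in X}f(x,x)\le \sup_{x\in X}\inf_{y\in X}f(x,y). \tag{KFI}$$

The functions $f(x,\cdot)$ are the *rows* of $f$, and the functions $f(\cdot,y)$ are its *columns*. All spaces and families of functions are nonempty, and $\Delta_m$ is the set of probability vectors in $\mathbb R^m$. The classical result is due to Fan [6].

**Theorem 1.1.** *If $X$ is a compact convex subset of a topological vector space and $f$ is upper semicontinuous in its first variable and quasi-convex in the second, then* (KFI) *holds.*

Fan had earlier removed the linear structure from the minimax theorem [5], by means of the following notion. A family $K$ of real functions on $X$ is *convexlike* if for all $y_1,y_2\in X$ and $t\in[0,1]$ there is $y_0\in X$ with

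$$k(y_0)\le t\,k(y_1)+(1-t)\,k(y_2)\qquad\text{for all }k\in K.$$

By induction, the same then holds for all finite convex combinations. We say that $f$ is convexlike in its second variable if its rows form a convexlike family.

It is natural to try to combine these two contributions of Fan. However, Joó [10] showed that Nash's theorem fails for concavelike payoffs, and (KFI) fares no better.

**Example 1.2.** (Convexlikeness $\not\Rightarrow$ (KFI).) Let $X:=\{x\in\mathbb R^d:1\le|x|\le2\}$ and

$$w(y):=y-\frac{y}{|y|},\qquad f(x,y):=\Big\langle \frac{x}{|x|},\,w(y)\Big\rangle .$$

The function $f$ is continuous. It is convexlike in its second variable because $w(X)$ is the closed unit ball. Yet $f(x,x)=|x|-1\ge0$ and $\inf_y f(x,y)=-1$ for every $x$. □

Two ways around this difficulty have been followed. The first is to assume the topology that Brouwer's theorem requires. Forgó [7], Forgó and Joó [8], Kim and Lee [12] and Kim [11] postulate generalized convex combinations that depend continuously on the coefficients. Horvath [9] postulates contractible hulls. Van de Vel [20] and Wieczorek [21] obtain fixed point theorems for convexities with connected convex sets and a separation axiom.

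The second way, due to Ruiz Galán [17], is to add concavity in the first variable. He calls $f$ *inf-diagonally convex* in its second variable if

$$\inf_{x\in X}f(x,x)\le\sup_{x\in X}\sum_{j=1}^m t_jf(x,y_j)\qquad(m\ge1,\ \mathbf t\in\Delta_m,\ y_1,\dots,y_m\in X).$$

This condition follows from convexlikeness, and it is necessary for (KFI) [17, Lemma 2.2]. To state his concavity hypothesis, let us call $f$ *finitely supinf-concave on* $D\subset X$ if there is a finite set $X_1\subset X$ such that

$$\min_{y\in X_0}\sum_{i=1}^n s_if(x_i,y)\le\sup_{x\in D}\min_{y\in X_0}f(x,y)$$

for every nonempty finite $X_0$ with $X_1\subset X_0\subset X$ and all $n\ge 1$, $\mathbf s\in\Delta_n$, $x_1,\dots,x_n\in D$.

**Theorem 1.3** ([17, Theorem 3.1]). *Let $X$ be compact and let $f$ be upper semicontinuous in its first variable, finitely supinf-concave on $X$, and inf-diagonally convex in its second variable. Then* (KFI) *holds.*

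Call two points *twins* if they have the same column. In Example 1.2 all points of the unit sphere are twins, although their rows differ. We shall see that this is the only reason for the failure.

**Theorem 1.4.** *Let $X$ be a compact topological space and let $f:X\times X\to\mathbb R$ be upper semicontinuous in its first variable, and continuous and convexlike in the second. Suppose that*

$$f(\cdot,y)=f(\cdot,y')\ \Rightarrow\ f(y,\cdot)=f(y',\cdot). \tag{1}$$

*Then:* $\quad\displaystyle\inf_{x\in X}f(x,x)\le\max_{x\in X}\inf_{y\in X}f(x,y).$

Condition (1) holds if the columns are distinct, and also if $f$ is symmetric or antisymmetric. There is no concavity hypothesis, and nothing is assumed about how $y_0$ depends on $(y_1,y_2,t)$.

Section 2 introduces Slater convexity, a weakening of convexlikeness that suffices for Theorem 1.4. Section 3 contains the fixed point theorem behind our results. In Section 4 we derive the Ky Fan inequalities, among them a common extension of Theorems 1.3 and 1.4. Section 5 proves two converses, and Section 6 deals with games.

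## 2. An ordinal concept of convexity

**Definition 2.1.** A family $K$ of real functions on a set $X$ is *Slater-convex* if, for every finite $F\subset K$, all $y,y'\in X$ and every $\varepsilon>0$, there is $z\in X$ such that, for each $k\in F$,

$$k(z)<k(y)+\varepsilon,\qquad\text{and}\qquad k(y')<k(y)\ \Rightarrow\ k(z)<k(y).$$

A function $f$ is Slater-convex in its second variable if its rows form such a family.

In words, criteria that can be improved together can be improved at an arbitrarily small cost in the other criteria. The property passes to subfamilies. It also survives when each $k$ is composed with its own continuous strictly increasing function. It is a one-sided relative of the regularity and betweenness conditions of nonlinear Chebyshev approximation (see [2]).

The next lemma explains the name. For a finite $F\subset K$ and $c\in\mathbb R^F$, put

$$L(c):=\{y\in X: k(y)\le c_k\text{ for all }k\in F\},\qquad L^\circ(c):=\{y\in X: k(y)<c_k\text{ for all }k\in F\}.$$

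**Lemma 2.2.** *A family $K$ is Slater-convex if, and only if, for every finite $F\subset K$, every $c\in\mathbb R^F$ and every $h\in K$,*

$$L^\circ(c)\neq\emptyset\ \Rightarrow\ \inf_{L^\circ(c)}h=\inf_{L(c)}h. \tag{2}$$

**Proof.** Suppose that $K$ is Slater-convex, and let $y\in L(c)$ and $y'\in L^\circ(c)$. Take $\varepsilon>0$ smaller than all the nonzero numbers $c_k-k(y)$, $k\in F$. Apply Definition 2.1 to $F\cup\{h\}$ to obtain $z$. If $k(y)=c_k$, then $k(y')<k(y)$, so $k(z)<c_k$. If $k(y)<c_k$, then $k(z)<k(y)+\varepsilon<c_k$. Hence $z\in L^\circ(c)$ and $h(z)<h(y)+\varepsilon$, which proves (2).

Conversely, assume (2) and let $F,y,y',\varepsilon$ be given. Put $J:=\{k\in F:k(y')<k(y)\}$. Set $c_k:=k(y)$ for $k\in J$ and $c_k:=k(y)+\varepsilon$ for $k\in F\setminus J$. The system $k<c_k$ $(k\in J)$ is solved by $y'$. Suppose that $J\subset G\subset F$, that the system $k<c_k$ $(k\in G)$ is solvable, and that $h\in F\setminus G$. The point $y$ solves the corresponding weak inequalities. So, by (2), the infimum of $h$ over the strict solutions is at most $h(y)<c_h$, and the strict system indexed by $G\cup\{h\}$ is solvable. By induction $L^\circ(c)\ne\emptyset$, and any of its points can serve as $z$. □

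**Lemma 2.3.** *Each of the following conditions implies that $K$ is Slater-convex.*

(i) *$K$ is convexlike.*

(ii) *There is $t\in(0,1)$ such that, for all $y_1,y_2\in X$, some $y_0\in X$ satisfies*
$$k(y_0)\le t\max\{k(y_1),k(y_2)\}+(1-t)\min\{k(y_1),k(y_2)\}\qquad\text{for all }k\in K.$$

(iii) *$X$ is a convex set, and each $k\in K$ is continuous on segments and semistrictly quasi-convex, that is, $k(y')<k(y)$ implies $k<k(y)$ on the open segment between $y$ and $y'$.*

Condition (ii) is the one used in the minimax theorem of Lin and Quan [13].

**Proof.** Condition (i) implies (ii) with $t=1/2$. Assume (ii), put $z_0:=y'$, and let $z_{n+1}$ be a point associated with the pair $y,z_n$. For each $k\in K$, the inequality $k(z_n)<k(y)$ implies $k(z_{n+1})<k(y)$, and in all cases

$$(k(z_{n+1})-k(y))^+\le t\,(k(z_n)-k(y))^+.$$

So $z:=z_n$ satisfies Definition 2.1 for large $n$. Under (iii), take $z:=(1-s)y+sy'$ with $s>0$ small. □

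**Example 2.4.** (Slater convexity $\not\Rightarrow$ convexlikeness.) On $[0,1]$ the functions $\sqrt y$ and $\sqrt{1-y}$ satisfy (iii). At no point are both at most $1/2$, so convexlikeness fails for $y_1=0$, $y_2=1$, $t=1/2$. □

Not every two-point condition from minimax theory would serve our purpose. Following Simons [18], call $K$ *upward* if for each $\varepsilon>0$ there is $\delta>0$ with the following property. For all $y_1,y_2$ there is $y_0$ such that every $k\in K$ satisfies $k(y_0)\le\max\{k(y_1),k(y_2)\}$, with a margin of at least $\delta$ whenever $|k(y_1)-k(y_2)|\ge\varepsilon$.

**Example 2.5.** (Upward rows and distinct columns $\not\Rightarrow$ (KFI).) Let $X\subset\mathbb R^2$ consist of $p:=(0,1)$ and the points $p_s:=(1+s,1-s)$, $0\le s\le1$. With $k_1,k_2$ the coordinate functions, put

$$f(p,y):=k_2(y)-1,\qquad f(p_s,y):=k_1(y)-1-s.$$

This function is continuous and has distinct columns. Its rows are upward with $\delta=\min\{\varepsilon/2,1\}$. Indeed, for two points of the segment take their midpoint. For the pair $p,p_s$ take $p$ if $s<\varepsilon$, and $p_{s/2}$ otherwise. However, $f(x,x)=0$ and $\inf_yf(x,y)\le-1$ for every $x$. □

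## 3. A fixed point theorem

The following lemma produces the continuous map that other approaches postulate. The idea is to tighten constraints one at a time without ever losing strict feasibility. Its closest antecedents are the contractibility theorems for efficient sets in $\mathbb R^n$ of Peleg [16] and Benoist [1]. The successive approximation is in the spirit of Michael [15].

**Lemma 3.1.** *Let $X$ be a compact space and $K$ a countable Slater-convex family of lower semicontinuous real functions on $X$. Let $F\subset K$ be finite and nonempty, and let $C\subset\mathbb R^F$ be a nonempty compact set such that $L^\circ(c)\ne\emptyset$ for all $c\in C$. Then there are continuous functions $v_k:\mathbb R^F\to\mathbb R$, $k\in K$, such that:*

(i) *for each $u\in\mathbb R^F$, the set $S(u):=\{y\in X:k(y)\le v_k(u)\text{ for all }k\in K\}$ is nonempty, and $k(y)=v_k(u)$ for all $y\in S(u)$ and $k\in K$;*

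(ii) *$v_k(u)\le u_k$ for all $u\in C$ and $k\in F$.*

**Proof.** Call a map $a:\mathbb R^F\to\mathbb R^G$, with $G\subset K$ finite, *admissible* if it is continuous and $L^\circ(a(u))\neq\emptyset$ for every $u$. For such a map and $h\in K$, Lemma 2.2 and compactness give

$$\varphi(u):=\inf_{L^\circ(a(u))}h=\min_{L(a(u))}h\in\mathbb R. \tag{3}$$

We claim that $\varphi$ is continuous. By the first expression, $\{\varphi<\lambda\}$ is the union of the open sets $\{u:y\in L^\circ(a(u))\}$ over all $y$ with $h(y)<\lambda$. By the second, $\{\varphi\le\lambda\}$ is the projection to $\mathbb R^F$ of the closed set

$$\{(u,y):\ y\in L(a(u)),\ h(y)\le\lambda\},$$

and this projection is closed because $X$ is compact. The claim follows.

Let $\rho(u)$ be the distance from $u$ to $C$ in the maximum norm. Put $G_0:=F$ and $a^0_k(u):=u_k+\rho(u)$. The vector $a^0(u)$ is coordinatewise at least any point of $C$ nearest to $u$, so $a^0$ is admissible. Moreover, $a^0(u)=u$ on $C$.

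Choose a sequence $(h_n)_{n\ge1}$ in $K$ in which every member of $K$ occurs infinitely often. Suppose that an admissible $a^{n-1}:\mathbb R^F\to\mathbb R^{G_{n-1}}$ has been defined, and let $\varphi_n$ be the function (3) for $a^{n-1}$ and $h_n$. Put $G_n:=G_{n-1}\cup\{h_n\}$. Define $a^n$ by leaving the other coordinates unchanged and setting

$$a^n_{h_n}:=\min\Big\{a^{n-1}_{h_n},\ \varphi_n+\frac1n\Big\},$$

where a coordinate not yet defined is read as $+\infty$. Then $a^n$ is continuous. It is admissible, since $L^\circ(a^{n-1}(u))$ contains a point at which $h_n<\varphi_n(u)+1/n$.

Put $v_k:=\inf_na^n_k$. Then $S(u)=\bigcap_nL(a^n(u))$ is a decreasing intersection of nonempty closed sets, so it is nonempty. If $y\in S(u)$ and $h_n=k$, the second expression in (3) yields

$$a^n_k(u)-\frac1n\le\varphi_n(u)\le k(y)\le v_k(u)\le a^n_k(u).$$

For fixed $k$ this holds for infinitely many $n$. Hence $k(y)=v_k(u)$, and $v_k$ is a uniform limit of continuous functions. Finally, $v_k\le a_k^0$ for $k\in F$, which gives (ii). □

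We shall use the following observation twice. Let $X$ be compact Hausdorff, let $K$ consist of lower semicontinuous functions, and let $b_k:X\to\mathbb R$, $k\in K$, be upper semicontinuous. Suppose that for each $x$ some $k\in K$ satisfies $b_k(x)<k(x)$. Then there are a finite set $F\subset K$ and a continuous map $c:X\to\mathbb R^F$ with

$$c_k>b_k\quad(k\in F),\qquad x\notin L(c(x))\quad(x\in X). \tag{4}$$

Indeed, let $b_k(x_0)<\gamma<k(x_0)$ and $M>\max\{\gamma,\max b_k\}$. Urysohn's lemma provides a continuous $g:X\to[\gamma,M]$ equal to $\gamma$ at $x_0$ and to $M$ on $\{b_k\ge\gamma\}$. Then $g>b_k$, and $\{g<k\}$ is an open neighbourhood of $x_0$. Select finitely many such neighbourhoods covering $X$, and let $c_k$ be the minimum of the selected functions $g$ that belong to $k$.

**Theorem 3.2.** *Let $X$ be a compact space and $K$ a Slater-convex family of continuous functions that separates the points of $X$. Let $b_k:X\to\mathbb R$, $k\in K$, be upper semicontinuous. Suppose that for every $x\in X$ there is $y\in X$ with $k(y)\le b_k(x)$ for all $k\in K$. Then there is $x\in X$ with*

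$$k(x)\le b_k(x)\qquad\text{for all }k\in K.$$

**Proof.** The space $X$ is Hausdorff, because $K$ separates points. If the conclusion fails, take $F$ and $c$ as in (4). Since $c_k>b_k$, the hypothesis gives $L^\circ(c(x))\ne\emptyset$ for every $x$.

By the Stone–Weierstrass theorem there is a countable $K_0$, with $F\subset K_0\subset K$, such that each $c_k$ is a uniform limit of polynomials in members of $K_0$. Thus $c$ is constant on the fibres of the map $\pi:=(k)_{k\in K_0}:X\to\mathbb R^{K_0}$. By compactness, $c=\tilde c\circ\pi$ for a continuous $\tilde c:\pi(X)\to\mathbb R^F$.

Apply Lemma 3.1 to $K_0$, $F$ and $C:=c(X)$. By part (i), the continuous map $v:=(v_k)_{k\in K_0}$ takes its values in $\pi(X)$. Hence $\tilde c\circ v$ maps $\mathbb R^F$ continuously into $C$. Brouwer's theorem, applied on a cube containing $C$, gives $u\in C$ with $u=\tilde c(v(u))$. Choose $x\in S(u)$. Then $\pi(x)=v(u)$, so $c(x)=u$, and part (ii) gives

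$$k(x)=v_k(u)\le u_k=c_k(x)\qquad(k\in F).$$

This contradicts (4). □

**Corollary 3.3.** *Let $X$ and $K$ be as in Theorem 3.2, and let $T$ be a correspondence from $X$ to $X$ with closed graph and nonempty values. Then some $x\in X$ satisfies*

$$k(x)\le\max_{y\in T(x)}k(y)\qquad\text{for all }k\in K.$$

**Proof.** The right-hand sides are upper semicontinuous in $x$, so Theorem 3.2 applies. □

For the continuous linear functionals on a compact convex subset of a Hausdorff locally convex space, this gives the Kakutani–Fan–Glicksberg theorem. For $K=\{d(a,\cdot):a\in X\}$, it gives a fixed point of every continuous self-map of a compact convex metric space in the sense of Takahashi [19], whether or not the convex structure is continuous. In general, neither $X$ nor the sublevel sets of the members of $K$ need be connected. For instance, $K$ may consist of the coordinate functions on any compact $X\subset\mathbb R^d$ for which $X+\mathbb R^d_+$ is convex.

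## 4. The Ky Fan inequality

Let $K$ be a family of continuous functions on a compact space $X$, not necessarily separating points. Put $q:=(k)_{k\in K}:X\to\mathbb R^K$ and $Y:=q(X)$. We call the nonempty fibres of $q$ the *$K$-classes*, and write $[x]$ for the class of $x$.

The space $Y$ is compact Hausdorff. We regard $K$ also as a point-separating family of continuous functions on $Y$, which affects neither convexlikeness nor Slater convexity. If $g:X\to\mathbb R$ is upper semicontinuous, then so is

$$\xi\mapsto\max_{x\in q^{-1}(\xi)}g(x)\qquad(\xi\in Y), \tag{5}$$

because its superlevel sets are the compact sets $q(\{g\ge\lambda\})$.

Throughout this section $\alpha:=\inf_{x\in X}f(x,x)$. In the proofs we may assume that $\alpha>-\infty$.

**Theorem 4.1.** *Let $X$ be a compact space, let $K$ be a Slater-convex family of continuous functions on $X$, and let $f:X\times X\to\mathbb R$ be upper semicontinuous in its first variable. Suppose that, for all $m\ge1$ and $x,y_1,\dots,y_m\in X$,*

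$$k(x)\le\max_jk(y_j)\ \text{ for all }k\in K\quad\Rightarrow\quad\alpha\le\max_jf(x,y_j). \tag{6}$$

*Then:* $\quad\displaystyle\inf_{x\in X}f(x,x)\le\max_{x\in X}\,\inf_{y\in X}\,\max_{x'\in[x]}f(x',y).$

**Proof.** The outer maximum is attained, by the upper semicontinuity of the functions (5). Suppose that it is less than $\alpha$. Then the open sets

$$U_y:=\{\xi\in Y:\ f(x,y)<\alpha\text{ for all }x\in q^{-1}(\xi)\}\qquad(y\in X)$$

cover $Y$. Choose $y_1,\dots,y_m$ and closed sets $A_j\subset U_{y_j}$ that cover $Y$, and put

$$b_k(\xi):=\max\{k(y_j):\ \xi\in A_j\}\qquad(k\in K).$$

Each superlevel set of $b_k$ is a union of some of the $A_j$, so $b_k$ is upper semicontinuous. If $\xi\in A_j$, then $k(y_j)\le b_k(\xi)$ for all $k$.

Theorem 3.2, applied on $Y$, therefore gives $x\in X$ with $k(x)\le\max_{j\in J}k(y_j)$ for all $k\in K$, where $J:=\{j:q(x)\in A_j\}$. By (6), $f(x,y_j)\ge\alpha$ for some $j\in J$. This contradicts $A_j\subset U_{y_j}$. □

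If $X$ is a compact convex subset of a Hausdorff locally convex space and $K$ consists of the continuous linear functionals, the premise of (6) says that $x$ lies in the convex hull of the $y_j$. In that setting we recover Theorem 1.1 and its diagonally quasi-convex extension by Zhou and Chen [22]. The choice that requires no auxiliary structure is to let $K$ be the family of rows of $f$ itself.

**Corollary 4.2.** *Let $X$ be a compact space and let $f$ be upper semicontinuous in its first variable, and continuous and Slater-convex in the second. Then some class $D$ of twins satisfies*

$$\inf_{x\in X}f(x,x)\le\inf_{y\in X}\max_{x\in D}f(x,y).$$

*Consequently* (KFI) *holds, with the supremum attained, if every class $D$ of twins satisfies*

$$\inf_{y\in X}\max_{x\in D}f(x,y)\le\max_{x\in D}\inf_{y\in X}f(x,y). \tag{7}$$

**Proof.** Let $K$ be the family of rows. The $K$-classes are the classes of twins, and (6) follows by taking $k=f(x,\cdot)$. □

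**Proof of Theorem 1.4.** By Lemma 2.3, $f$ is Slater-convex in its second variable. By (1), all points of a class of twins have the same row, so (7) holds. □

It is observed in [17] that the minimax equality on $X\times X$ implies (KFI). Under the hypotheses of Corollary 4.2, that equality is needed only on the strips $D\times X$. The concavity in Theorem 1.3 can be localized in the same way.

**Theorem 4.3.** *Let $X$ be a compact space, let $K$ be a convexlike family of continuous functions on $X$, and let $f:X\times X\to\mathbb R$ be upper semicontinuous in its first variable. Suppose that*

(i) *$f$ is finitely supinf-concave on every $K$-class, and*

(ii) *for all $m\ge1$, $\mathbf t\in\Delta_m$ and $x,y_1,\dots,y_m\in X$,*
$$k(x)\le\sum_{j=1}^mt_jk(y_j)\ \text{ for all }k\in K\quad\Rightarrow\quad\alpha\le\max_{x'\in[x]}\sum_{j=1}^mt_jf(x',y_j).$$

*Then:* $\quad\displaystyle\inf_{x\in X}f(x,x)\le\max_{x\in X}\inf_{y\in X}f(x,y).$

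**Proof.** For a finitely supported probability $\sigma$ on $X$, write $k(\sigma)$ and $f(x,\sigma)$ for the $\sigma$-averages of $k$ and $f(x,\cdot)$. Suppose that $\inf_yf(x,y)<\alpha$ for every $x$.

Fix a class $D$, and let $X_1$ be the finite set provided by (i). By compactness and upper semicontinuity, there is a nonempty finite $X_0\supset X_1$ with

$$\beta:=\max_{x\in D}\min_{y\in X_0}f(x,y)<\alpha.$$

By (i), the convex hull of the vectors $(f(x,y))_{y\in X_0}$, $x\in D$, does not meet the open orthant $(\beta,\infty)^{X_0}$. A functional separating these two sets can be taken with nonnegative coefficients of sum one. This gives a probability $\sigma$ on $X_0$ with $\max_{x\in D}f(x,\sigma)\le\beta<\alpha$.

Hence the open sets

$$U_\sigma:=\{\xi\in Y:\ f(x,\sigma)<\alpha\text{ for all }x\in q^{-1}(\xi)\}$$

cover $Y$. Take a finite subcover $U_{\sigma_1},\dots,U_{\sigma_n}$ and a subordinate partition of unity $p_1,\dots,p_n$. Put $\sigma_\xi:=\sum_ip_i(\xi)\sigma_i$ and $b_k(\xi):=k(\sigma_\xi)$.

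The functions $b_k$ are continuous, and convexlikeness supplies the remaining hypothesis of Theorem 3.2 on $Y$. We obtain $\xi=q(x)$ with $k(x)\le k(\sigma_\xi)$ for all $k\in K$. Then (ii) gives the contradiction

$$\alpha\le\max_{x'\in[x]}f(x',\sigma_\xi)\le\sum_{i=1}^np_i(\xi)\max_{x'\in[x]}f(x',\sigma_i)<\alpha.\qquad\square$$

For $K=\{0\}$ there is a single class and (ii) is inf-diagonal convexity, so the statement is exactly Theorem 1.3. At the other extreme, if $K$ separates points, (i) holds automatically. If the rows of $f$ are continuous and convexlike and we take them as $K$, then (ii) holds automatically and concavity is required only among twins. This case contains Theorem 1.4.

Twins are also harmless when their classes are topologically trivial. Call $y$ *undominated* if $f(\cdot,y')\le f(\cdot,y)$ implies $f(\cdot,y')=f(\cdot,y)$. A compact metric space is *acyclic* if it has the rational Čech homology of a point. We use the coincidence theorem of Eilenberg and Montgomery [4] in the following form: if $\Gamma$ is a compact metric space, $Q$ is a finite-dimensional cube, and $g,h:\Gamma\to Q$ are continuous with every fibre of $g$ nonempty and acyclic, then $g$ and $h$ agree at some point.

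**Theorem 4.4.** *Let $X$ be a compact metric space and let $f$ be upper semicontinuous in its first variable, and lower semicontinuous and Slater-convex in the second. Suppose that*

(i) *there is a countable $A\subset X$ such that, for all $y,y'$, the inequality $f(\cdot,y')\le f(\cdot,y)$ holds on $X$ whenever it holds on $A$, and*

(ii) *the class of twins of every undominated point is acyclic.*

*Then* (KFI) *holds, with the supremum attained. Hypothesis* (i) *is automatic if $f$ is continuous in either variable.*

**Proof.** Let $K$ be the family of rows and suppose that $\inf_yf(x,y)<\alpha$ for all $x$. Choose points $y_1,\dots,y_m$ and closed sets $A_j\subset\{f(\cdot,y_j)<\alpha\}$ covering $X$. Put $b_k(x):=\max\{k(y_j):x\in A_j\}$. These functions are upper semicontinuous, and for $k=f(x,\cdot)$ we have $b_k(x)<\alpha\le k(x)$. Hence there are $F$ and $c$ as in (4). Moreover, $y_j\in L^\circ(c(x))$ whenever $x\in A_j$.

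Apply Lemma 3.1 to $K_0:=F\cup\{f(a,\cdot):a\in A\}$ and $C:=c(X)$. Let $y\in S(u)$. All members of $K_0$ are constant on $S(u)$, so by hypothesis (i) every point of $S(u)$ is a twin of $y$. On the other hand, $f(\cdot,y')\le f(\cdot,y)$ implies $y'\in S(u)$. Thus $y$ is undominated and $S(u)$ is its class of twins, which is acyclic.

Let $Q$ be a cube containing $C$. The set $\Gamma:=\{(u,x)\in Q\times X:x\in S(u)\}$ is closed. The coincidence theorem, applied to $(u,x)\mapsto u$ and $(u,x)\mapsto c(x)$, gives a point $x\in S(c(x))$. By Lemma 3.1(ii), $x\in L(c(x))$, contradicting (4).

For the last assertion, if $f$ is continuous in its first variable, let $A$ be a countable dense subset of $X$. If $f$ is continuous in the second, the rows lie in the separable space $C(X)$, and we choose a countable $A$ whose rows are dense among all rows. □

When $X$ is convex and the rows are convex, the class of an undominated point $y$ is the convex set $\{y':f(\cdot,y')\le f(\cdot,y)\}$. This explains why twins cause no trouble in that classical case. In Example 1.2 the only class with more than one point is a $(d-1)$-sphere, so acyclicity cannot be replaced by any fixed finite degree of connectivity.

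**Example 4.5.** (Some regularity in the second variable is needed in Theorem 1.4.) Let $X:=[-2,-1]\cup[1,2]$. Let $w$ map $[-2,-1]$ bijectively onto $[-1,0)$ and $[1,2]$ bijectively onto $[0,1]$. Then $f(x,y):=\operatorname{sgn}(x)\,w(y)$ is continuous in its first variable, convexlike in the second, and has distinct columns. But $f(x,x)\ge0$ and $\inf_yf(x,y)=-1$ for all $x$. □

We do not know whether lower semicontinuity in the second variable suffices in Theorem 1.4 without a countability assumption such as that of Theorem 4.4.

## 5. Necessity of the convexity hypotheses

An individual function can satisfy (KFI) without being Slater-convex, so our converses concern classes of functions. In this section $X$ is a compact space and $K$ is a point-separating family of continuous functions on $X$. We denote by $\mathcal F_K$ the set of continuous functions $f:X\times X\to\mathbb R$ each of whose rows is a member of $K$ plus a constant.

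First, Slater convexity is exactly the condition for the Ky Fan inequality with moving constraints, the form that goes back to Debreu's social equilibria [3].

**Theorem 5.1.** *For $X$ and $K$ as above, the following are equivalent.*

(i) *$K$ is Slater-convex.*

(ii) *For every $f\in\mathcal F_K$, every finite $F\subset K$ and every continuous $c:X\to\mathbb R^F$ with $L^\circ(c(x))\ne\emptyset$ for all $x$, there is $x\in L(c(x))$ such that*
$$f(x,x)\le f(x,y)\qquad\text{for all }y\in L(c(x)).$$

**Proof.** Assume (i), and let $T(x)$ be the nonempty set of minimizers of $f(x,\cdot)$ on $L(c(x))$. By Lemma 2.2, $y\notin T(x)$ if, and only if, either $y\notin L(c(x))$ or some $z\in L^\circ(c(x))$ satisfies $f(x,z)<f(x,y)$. Both conditions are open in $(x,y)$, so $T$ has closed graph. Let $x$ be given by Corollary 3.3. Taking $k\in F$ shows that $x\in L(c(x))$. Taking for $k$ a member of $K$ that differs from $f(x,\cdot)$ by a constant gives the inequality in (ii).

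Suppose now that (i) fails. By Lemma 2.2 there are a finite $F\subset K$, a vector $a\in\mathbb R^F$, a point $y'\in L^\circ(a)$, a function $h\in K$ and a number $\gamma$ with

$$\min_{L(a)}h<\gamma<\inf_{L^\circ(a)}h.$$

Put $f(x,y):=h(y)$ and $c_k(x):=a_k-\eta\,(\gamma-h(x))^+$, where $\eta>0$ is so small that $y'\in L^\circ(c(x))$ for all $x$. Let $x\in L(c(x))$. If $h(x)<\gamma$, then $x\in L^\circ(a)$, which forces $h(x)>\gamma$, a contradiction. So $h(x)\ge\gamma$. Then $c(x)=a$, and $x$ does not minimize $h$ on $L(a)$. Thus (ii) fails. □

When $K$ is closed under convex combinations, constraints are not needed for the converse. In that case the necessary condition of [17], imposed on the whole class, is also sufficient, with no concavity at all.

**Theorem 5.2.** *Let $X$ and $K$ be as above, and suppose that $K$ is a convex subset of $C(X)$. The following are equivalent.*

(i) *Every $f\in\mathcal F_K$ satisfies* (KFI).

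(ii) *Every $f\in\mathcal F_K$ is inf-diagonally convex in its second variable.*

(iii) *$K$ is convexlike.*

(iv) *$K$ is Slater-convex.*

**Proof.** The implication (i) $\Rightarrow$ (ii) is contained in [17, Lemma 2.2], and (iii) $\Rightarrow$ (iv) in Lemma 2.3. For (iv) $\Rightarrow$ (i), apply Theorem 4.1: the classes are singletons, and (6) holds because $f(x,\cdot)$ is a member of $K$ plus a constant.

Finally, suppose that (iii) fails for some $y_1,y_2,t$. Write $m(k):=tk(y_1)+(1-t)k(y_2)$. The open sets $\{k>m(k)\}$, $k\in K$, cover $X$. Take a finite subcover, given by $k_1,\dots,k_n$, and a subordinate partition of unity $p_1,\dots,p_n$. Since $K$ is convex, the function

$$f(x,y):=\sum_{i=1}^np_i(x)\big(k_i(y)-m(k_i)\big)$$

belongs to $\mathcal F_K$. It satisfies $\min_xf(x,x)>0$, while $tf(x,y_1)+(1-t)f(x,y_2)=0$ for all $x$. Hence (ii) fails. □

## 6. Nash equilibria

Consider a game with compact Hausdorff strategy spaces $X_1,\dots,X_N$ and continuous payoffs $u_i:\prod_jX_j\to\mathbb R$, which the players maximize. Write $X_{-i}:=\prod_{j\ne i}X_j$ and

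$$K_i:=\{-u_i(\cdot,z):\ z\in X_{-i}\}.$$

The game is *concavelike* if every $K_i$ is convexlike. Two strategies $y,y'\in X_i$ are *twins* if $u_i(y,\cdot)=u_i(y',\cdot)$ on $X_{-i}$. Mixed strategies are Radon probability measures. They form a space $P(X_i)$ that is compact in the weak\* topology.

**Theorem 6.1.** *For a game as above, the following hold.*

(i) *Suppose that every $K_i$ is Slater-convex, which is the case if the game is concavelike. Suppose also that, for each $i$, twins $y,y'\in X_i$ satisfy $u_j(y,\cdot)=u_j(y',\cdot)$ on $X_{-i}$ for every player $j$. Then there is a Nash equilibrium in pure strategies.*

(ii) *If the game is concavelike, then, with no assumption on twins, there is a mixed Nash equilibrium in which each player's strategy is concentrated on a single class of twins.*

**Proof.** Let $q_i:X_i\to Y_i$ be the quotient map associated with $K_i$ as in Section 4.

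(i) Changing one coordinate at a time, we see that the payoffs descend to functions on $Y:=\prod_iY_i$, which are continuous by compactness. It suffices to find an equilibrium of this reduced game.

The functions $\xi\mapsto k(\xi_i)$, with $1\le i\le N$ and $k\in K_i$, separate the points of $Y$. They form a Slater-convex family, as one sees by applying Definition 2.1 in each factor. The best-reply correspondence has closed graph and nonempty values. Let $\xi$ be the point that Corollary 3.3 provides for it. The choice $k=-u_i(\cdot,\xi_{-i})$ shows that $\xi_i$ is a best reply to $\xi_{-i}$, for each $i$.

(ii) For $\nu\in\prod_{j\ne i}P(X_j)$, the expected payoff $u_i(y,\nu)$ depends on $y\in X_i$ only through $\xi_i=q_i(y)$. It is jointly continuous in $(\xi_i,\nu)$. On the compact space $Z:=\prod_iY_i\times\prod_iP(X_i)$, consider all the functions

$$(\xi,\mu)\mapsto-u_i(\xi_i,\nu)\qquad\text{and}\qquad(\xi,\mu)\mapsto\int g\,d\mu_i,$$

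where $i$, $\nu$ and $g\in C(X_i)$ are arbitrary. They are continuous and separate points. They also form a convexlike family: in the factor $Y_i$, integrate the convexlike inequality for $K_i$, and in the factor $P(X_i)$, use ordinary convex combinations.

Let $T(\xi,\mu)$ consist of those $(\xi',\mu')$ such that, for each $i$, the point $\xi_i'$ maximizes $u_i(\cdot,\mu_{-i})$ and the image of $\mu_i'$ under $q_i$ is the Dirac measure at $\xi_i$. This correspondence has closed graph and nonempty values. Let $(\xi,\mu)$ be given by Corollary 3.3.

The functions of the first kind, with $\nu=\mu_{-i}$, show that $\xi_i$ maximizes $u_i(\cdot,\mu_{-i})$. Those of the second kind give

$$\int g\,d\mu_i\le\max_{q_i^{-1}(\xi_i)}g\qquad\text{for all }g\in C(X_i).$$

By Urysohn's lemma and regularity, $\mu_i$ is concentrated on the class $q_i^{-1}(\xi_i)$. All points of this class are best replies to $\mu_{-i}$, so $\mu$ is an equilibrium. □

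The hypothesis on twins in (i) is a weak form of the transference of decision-maker indifference of Marx and Swinkels [14]. Every two-person zero-sum game satisfies it, because $u_2=-u_1$. For continuous payoffs on compact Hausdorff spaces, this accounts for the contrast between Fan's minimax theorem [5] and Joó's counterexample [10]. A concavelike game can lack a pure equilibrium only if some player has two strategies between which that player is always indifferent and some opponent is not.
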